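# Metric entropy and finite termination under random errors for variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We count the evaluations needed to solve a variational inequality exactly on a compact convex subset of an $m$-dimensional Hadamard manifold. Each evaluation of the vector field carries an independent centred error of size $\tau$ in every direction, measured by second and fourth moments. Suppose that the solution is unique, sharp with modulus $\alpha$, and known to lie in a finite set $S$. At a fixed confidence level, the optimal worst-case number of evaluations is then $(2+o(1))(\tau^2/\alpha^2)\ln|S|$ as $|S|\to\infty$ and $\tau^2/(m\alpha^2)\to\infty$. This holds for every manifold and every $S$, with no bound on the curvature and no assumption on the size or continuity of the field. For bounded Lipschitz monotone fields, the metric entropy of the feasible set can replace $\ln|S|$ in the upper bound. For these fields and large noise, the worst-case cost grows linearly with the radius of the feasible set in hyperbolic space, where we find its leading constant, and at most logarithmically in Euclidean space. Under a lower Ricci bound we also treat such fields with arbitrary weakly sharp solution sets.

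**KEYWORDS**

Variational inequalities; Weak sharpness; Finite termination; Random errors; Metric entropy; Hadamard manifolds

## 1. Introduction

Weak sharpness explains why an iterative method can reach an exact solution in finitely many steps. It was developed for convex programs by Burke and Ferris [1] and for variational inequality problems (VIP) by Marcotte and Zhu [2]. Nguyen [3] defined it for Németh's VIP on Hadamard manifolds [4] and proved finite termination of the inexact proximal point algorithm. In all of these last results, the errors divided by the stepsizes tend to zero.

Errors that come from sampling do not tend to zero, and they destroy the conclusion. For the constant field $\alpha>0$ on $[0,1]$, a proximal step with a sampled field projects $x_n-\lambda_n(\alpha+\xi_n)$ onto $[0,1]$. With Gaussian $\xi_n$, the result differs from the solution infinitely often, whatever the stepsizes. In linear spaces, other methods recover exact information from samples: see [5] for sample averages, [6] for weakly sharp VIP and [7] for active constraints. Moreover, for Lipschitz monotone problems and errors of variance $\sigma^2$, the noise term in the cost of reaching residual $\epsilon$ is $\sigma^2/\epsilon^2$ up to logarithmic factors; see [8].

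On Hadamard manifolds the bounds for stochastic methods contain curvature factors [9,10], while deterministic evaluation counts can be almost free of them [11]. Hamilton and Moitra [12] used volume growth to rule out acceleration with noisy gradients in the hyperbolic plane, and lower bounds for exact gradients are given in [13]. These works do not determine the cost of an exact solution under persistent noise, or which geometric quantity governs it.

We show that, for sharp solutions and large noise, this quantity is metric entropy. Let the solution be unique, sharp with modulus $\alpha$, and contained in a known finite set $S$, and let the errors satisfy the moment bounds (6) below. For every $\varepsilon\in(0,1)$ we find the solution, with probability at least $1-\delta$, from
$$\Big(\frac{\tau^2}{\alpha^2}+C_\varepsilon m\Big)\Big((2+\varepsilon)\ln|S|+C_\varepsilon\ln\frac2\delta\Big)$$
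evaluations. For every manifold and every $S$, any method needs $2(\tau^2/\alpha^2)(\sqrt{\ln|S|}-1)_+^2$ evaluations when $\delta\le1/2$. This general lower bound uses discontinuous monotone fields, but in hyperbolic space the constant 2 is optimal for smooth fields too. We then remove the list $S$ for bounded Lipschitz monotone fields. Under a lower Ricci bound we also remove uniqueness, without keeping the sharp constant. We count evaluations only, and do not claim that the auxiliary computations are efficient.

Our method reweights the candidates and evaluates the field at a median. This idea comes from coding with feedback [14] and noisy search in graphs [15]; barycentres of exponential weights are used in [16]. The difficulty is that a very large field can make an evaluation at the median nearly useless. Euclidean cutting plane methods for noise of this kind [17] do not face it, because there a constant fraction of the volume can be cut off at each step. On a Hadamard manifold, Rusciano's centrepoint theorem [18] guarantees only the fraction $1/(m+1)$, which would multiply the noise term by $m$. Our main new tool, the *stable median* of Proposition 3.2, has the useful properties of both points. It replaces the product of $\tau^2/\alpha^2$ and $m$ by their sum. The lower bound is a standard change of measure from information theory; compare [12,19].

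## 2. Preliminaries

Throughout, $M$ is an $m$-dimensional Hadamard manifold with distance $d$, and $X\subset M$ is nonempty, compact and convex. We write $\bar B(x,R)$ for a closed ball, $P(x,K)$ for the projection onto a closed convex set $K$, and $\Gamma_x^y$ for parallel transport along the geodesic from $x$ to $y$. The comparison inequality for geodesic triangles [20] reads
$$\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z).\tag{1}$$

Given a vector field $V$ on $X$, the VIP asks for $x\in X$ with
$$\langle V(x),\exp_x^{-1}y\rangle\ge0\quad\text{for all }y\in X.\tag{2}$$
Its solution set $X^*$ is assumed to be nonempty. The field is *monotone* if $\langle V(x),\exp_x^{-1}y\rangle+\langle V(y),\exp_y^{-1}x\rangle\le0$ on $X$. It is *$L$-Lipschitz* if $\|V(y)-\Gamma_x^yV(x)\|\le Ld(x,y)$ on $X$. For a continuous monotone field, $X^*$ is closed and convex.

Following [3], $X^*$ is *weakly sharp with modulus* $\alpha>0$ if
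$$\alpha\mathbb B_z\subset V(z)+[T_X(z)\cap N_{X^*}(z)]^\circ\quad\text{for all }z\in X^*.$$
Here $\mathbb B_z$ is the unit ball of $T_zM$, and $T$, $N$ and $\circ$ denote tangent, normal and polar cones.

**Proposition 2.1** ([3, Proposition 3.2]). *If $V$ is continuous and monotone and $X^*$ is weakly sharp with modulus $\alpha$, then*
$$-\langle V(x),\exp_x^{-1}P(x,X^*)\rangle\ge\alpha\,d(x,X^*)\quad\text{for all }x\in X.\tag{3}$$

We call an arbitrary field $V$ *$\alpha$-sharp at* $z\in X$ if
$$-\langle V(x),\exp_x^{-1}z\rangle\ge\alpha\,d(x,z)\quad\text{for all }x\in X.\tag{4}$$
This forces $X^*=\{z\}$. By Proposition 2.1, it covers every continuous monotone problem whose solution set is a weakly sharp singleton.

We need two topological facts.

**Proposition 2.2** ([4]). *The VIP for a continuous vector field on a nonempty compact convex subset of $M$ has a solution.*

**Lemma 2.3** ([21]). *Every finite cover $\{U_i\}$ of $X$ by relatively open sets can be shrunk to a cover by relatively open sets $W_i\subset U_i$ such that each point lies in at most $m+1$ of the $W_i$.*

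The lemma says that $X$, which is homeomorphic to a compact subset of $\mathbb R^m$, has covering dimension at most $m$.

For nonempty $S\subset X$ and $s\ge0$, the *metric entropy* is
$$H(S,s)=\ln\,\sup\{|A|:A\subset S,\ d(y,y')>s\text{ for all distinct }y,y'\in A\}.\tag{5}$$
Thus $H(S,0)=\ln|S|$. For $s>0$, every point of $S$ is within distance $s$ of a set $A$ attaining the supremum. We call such an $A$ an *$s$-net*.

An *evaluation* at $x\in X$ returns $V(x)+\xi$. The error $\xi\in T_xM$ is drawn afresh from a law that may depend on $x$. We assume that, for some $\tau>0$ and all unit vectors $v\in T_xM$,
$$\mathbb E\xi=0,\qquad\mathbb E\langle\xi,v\rangle^2\le\tau^2,\qquad\mathbb E\langle\xi,v\rangle^4\le3\tau^4.\tag{6}$$
Gaussian errors with covariance $\tau^2I$ satisfy (6) with equality. Expanding the powers shows that the mean of $b$ evaluations at one point satisfies (6) with $\tau^2/b$ in place of $\tau^2$.

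A *method* knows $M$, $X$, $S$ and the constants in the hypotheses, but learns about $V$ only through evaluations. It may be adaptive and randomized. All fields, laws and choices are taken to be measurable.

## 3. Finite termination results under random errors

Fix $r>0$. For $x,y\in X$ put
$$u_y(x)=-\frac{\exp_x^{-1}y}{\max\{d(x,y),r\}}.$$
The field $u_y$ is continuous and $\|u_y(x)\|=\min\{1,d(x,y)/r\}$. If $\pi$ is a probability on a finite set, a zero of $\sum_y\pi(y)u_y$ is a smoothed median of $\pi$. We need a point that can still be made a median after any small part of $\pi$ has been deleted.

**Definition 3.1.** Let $\pi$ be a probability on a finite set $S\subset X$, and let $t\ge0$. A point $x\in X$ is a *$t$-stable median* of $\pi$ if, for every $B\subset S$ with $\pi(B)\le t$, there is $a:S\to[0,1]$ such that
$$a=0\text{ on }B,\qquad\sum_y\pi(y)(1-a(y))\le(m+1)t,\qquad\sum_y\pi(y)a(y)u_y(x)=0.\tag{7}$$

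**Proposition 3.2.** *Every $\pi$ has a $t$-stable median for every $t\ge0$.*

**Proof.** For each $B$ with $\pi(B)\le t$, let $U_B$ be the set of $x\in X$ at which no $a$ satisfies (7). It is relatively open, since $[0,1]^S$ is compact. Suppose that there is no $t$-stable median. Then the $U_B$ cover $X$, and we take $W_B\subset U_B$ as in Lemma 2.3.

Choose continuous functions $\chi_B:X\to[0,1]$ that vanish outside $W_B$ and satisfy $\max_B\chi_B\equiv1$. A partition of unity divided by its pointwise maximum will do. Define
$$a_x(y)=1-\max\{\chi_B(x):B\ni y\},\qquad F(x)=\sum_y\pi(y)a_x(y)u_y(x),$$
where $\max\emptyset=0$. At most $m+1$ of the numbers $\chi_B(x)$ are nonzero, so $a_x$ satisfies the second condition in (7).

The field $F$ is continuous. By Proposition 2.2 there is $x\in X$ with $\langle F(x),u_y(x)\rangle\le0$ for all $y\in S$. Multiplying by $\pi(y)a_x(y)$ and summing gives $F(x)=0$. Now take $B$ with $\chi_B(x)=1$. Then $a_x$ vanishes on $B$, so it satisfies all of (7). This contradicts $x\in W_B\subset U_B$. □

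**Remark 1.** Let $t<1/(m+1)$. At a $t$-stable median $x$, each set $\{y:\langle v,\exp_x^{-1}y\rangle\ge0\}$ has mass greater than $t$. Otherwise we could take it as $B$, and the last sum in (7) would have positive inner product with $v$. Thus Proposition 3.2 refines the centrepoint theorem of [18] for finitely supported measures.

We now describe the basic algorithm. Its inputs are a finite set $S\subset X$ and numbers $r,\alpha>0$, $\eta\in(0,1/100]$, $\theta\in(0,2/3]$ and $\delta\in(0,1)$. Set
$$t=\frac{\eta}{m+1},\quad g=\frac{\eta^5}{m+1},\quad b=\Big\lceil\frac{g\tau^2}{\alpha^2}\Big\rceil,\quad\Lambda=\ln|S|+\frac2\eta\ln\frac2\delta,\quad T=\Big\lceil\frac{2\Lambda}{g(1-\theta-8\eta)}\Big\rceil.$$
Start from the weights $w_0(y)=1/|S|$. For $n=0,\dots,T-1$, perform three steps.

1. Let $\pi$ be the probability proportional to $w_n$, and let $x_n$ be a $t$-stable median of $\pi$.
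2. Let $\hat Y$ be the mean of $\lceil\eta b\rceil$ evaluations at $x_n$. Put $\hat h(y)=(g/\alpha)\langle\hat Y,u_y(x_n)\rangle$ and $B=\{y:\hat h(y)<-1/4\}$. If $\pi(B)\le t$, choose $a$ as in (7). Otherwise put $a\equiv0$.
3. Let $Y$ be the mean of $b$ new evaluations at $x_n$, and put $h(y)=(g/\alpha)\langle Y,u_y(x_n)\rangle$. Set $w_{n+1}(y)=\varphi_n(y)w_n(y)$, where
$$\varphi_n(y)=\begin{cases}1/2,&y\in B,\\ a(y)\max\{1+h(y),1/2\}+(1-a(y))(1+g),&y\notin B.\end{cases}$$

Call $y\in S$ *popular* if $d(x_n,y)<r$ for at least $\theta T$ indices $n$. The output is a maximal set of popular points with mutual distances at least $2r$.

We first analyse the algorithm under an abstract condition, which puts no restriction on the size of $V$.

**Proposition 3.3.** *The algorithm returns at most $1/\theta$ points and uses at most*
$$\frac{2\Lambda}{1-\theta-10\eta}\Big(\frac{\tau^2}{\alpha^2}+\frac{3(m+1)}{\eta^5}\Big)\tag{8}$$
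*evaluations. Suppose that some $z\in S$ satisfies*
$$\langle V(x),u_z(x)\rangle\ge\alpha\big(\|u_z(x)\|^2-\eta\big)\quad\text{for all }x\in X.\tag{9}$$
*Then, with probability at least $1-\delta$, some returned point is at distance less than $2r$ from $z$.*

**Proof.** The open balls of radius $r$ about the returned points are disjoint, and each contains $x_n$ for at least $\theta T$ indices. This proves the first claim. One round uses at most $(1+\eta)g\tau^2/\alpha^2+3$ evaluations, and the rounding in $T$ costs a factor of at most $1+\eta$. Since $(1+\eta)^{-2}(1-\theta-8\eta)\ge1-\theta-10\eta$, we obtain (8).

Fix a round $n$. Until (13), expectations and probabilities are conditional on the earlier rounds. Write
$$h(y)=\mu(y)+\zeta(y),\qquad\hat h(y)=\mu(y)+\hat\zeta(y),\qquad\mu(y)=(g/\alpha)\langle V(x_n),u_y(x_n)\rangle.$$
The variables $\zeta(y)$ and $\hat\zeta(y)$ are centred and independent. By (6),
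$$\mathbb E\zeta(y)^2\le g\|u_y(x_n)\|^2,\quad\mathbb E\zeta(y)^4\le3g^2,\quad\mathbb E\hat\zeta(y)^2\le\frac g\eta,\quad\mathbb E\hat\zeta(y)^4\le\frac{3g^2}{\eta^2}.\tag{10}$$

*The total weight.* We claim that
$$\mathbb E\sum_y\pi(y)\varphi_n(y)\le1+2\eta g.\tag{11}$$
If $\pi(B)>t$, the sum is at most $1+g-t/2\le1$. If $\pi(B)\le t$, then (7) gives $\sum_y\pi(y)a(y)h(y)=0$, and hence
$$\sum_y\pi(y)\varphi_n(y)\le1+\eta g+\sum_y\pi(y)a(y)\big(-\tfrac12-h(y)\big)_+.$$
When $a(y)>0$ we have $\hat h(y)\ge-1/4$, so
$$\big(-\tfrac12-h(y)\big)_+\le\big(\hat\zeta(y)-\zeta(y)-\tfrac14\big)_+\le7\big(\hat\zeta(y)-\zeta(y)\big)^4.$$
By (10), the last expression has mean at most $21(g/\eta+g)^2\le\eta g$. This proves (11).

*The weight of $z$.* Put $v_n=\|u_z(x_n)\|^2$ and $\mu_0=g(v_n-\eta)$. Then $|\mu_0|\le g$, and $\mu(z)\ge\mu_0$ by (9).

The function $\psi(s)=\max\{1+s,1/2\}^{-\eta}$ is nonincreasing and satisfies
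$$\psi(s)\le1-\eta s+\tfrac12\eta(1+\eta)s^2+3\eta|s|^3\quad\text{for all }s\in\mathbb R.$$
For $s\ge-1/2$ this follows from Taylor's formula. For $s<-1/2$ it follows because the right side decreases on $(-\infty,0]$. By (10) we have $\mathbb E|\mu_0+\zeta(z)|^3\le3g^{3/2}$. Therefore
$$\begin{aligned}\mathbb E\psi(h(z))&\le\mathbb E\psi(\mu_0+\zeta(z))\\&\le1-\eta\mu_0+\tfrac12\eta(1+\eta)(gv_n+g^2)+9\eta g^{3/2}\\&\le1-\eta g\big(\tfrac12v_n-1.6\,\eta\big).\end{aligned}\tag{12}$$
The last line also bounds $(1+g)^{-\eta}$, which is at most $1-\eta g/2$.

Since $s\mapsto s^{-\eta}$ is convex and $a=0$ on $B$,
$$\varphi_n(z)^{-\eta}\le a(z)\psi(h(z))+(1-a(z))(1+g)^{-\eta}+2\eta\,\mathbf 1_{\{z\in B\}}.$$
The number $a(z)$ is determined in step 2, so it is independent of $h(z)$. Moreover,
$$\mathbb P(z\in B)\le\mathbb P\big(\hat\zeta(z)<-1/5\big)\le1875g^2/\eta^2\le\eta g/10.$$
Together with (12), this gives
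$$\mathbb E\,\varphi_n(z)^{-\eta}\le\exp\big(-\eta g(\tfrac12v_n-2\eta)\big).\tag{13}$$

*Conclusion.* By (11) and (13), the sequences
$$e^{-2\eta gn}\sum_yw_n(y)\qquad\text{and}\qquad\prod_{i<n}\varphi_i(z)^{-\eta}\,e^{\eta g(v_i/2-2\eta)}$$
are nonnegative supermartingales starting at 1. With probability at least $1-\delta$, both are at most $2/\delta$ at $n=T$. On this event,
$$-\ln|S|+g\sum_{n<T}\big(\tfrac12v_n-2\eta\big)-\frac1\eta\ln\frac2\delta\le\ln w_T(z)\le2\eta gT+\ln\frac2\delta.$$
Hence $\sum_{n<T}v_n\le2\Lambda/g+8\eta T\le(1-\theta)T$. Since $v_n=1$ whenever $d(x_n,z)\ge r$, the point $z$ is popular. The claim follows from the maximality of the output. □

For bounded fields, an approximation of the solution also satisfies (9). Indeed, $u_y(x)$ is the projection of $-r^{-1}\exp_x^{-1}y$ onto the unit ball. So (1) gives $\|u_y(x)-u_z(x)\|\le d(y,z)/r$, and we obtain the following implication:
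$$\begin{gathered}\text{if }\langle V,u_z\rangle\ge\alpha\|u_z\|^2\text{ and }\|V\|\le G\text{ on }X,\text{ where }G\ge\alpha,\\ \text{then (9) holds for every }y\in X\text{ with }d(y,z)\le\frac{\eta\alpha r}{3G}\text{ in place of }z.\end{gathered}\tag{14}$$

**Theorem 3.4.** *For each $\varepsilon\in(0,1)$ there are constants $C,c>0$, depending only on $\varepsilon$, with the following properties. Let $V$ be $\alpha$-sharp at an unknown point $z$ of a known set $S\subset X$, and let $\delta\in(0,1)$.*

*(i) If $S$ is finite, there is a method that returns $z$ with probability at least $1-\delta$ and uses at most*
$$\Big(\frac{\tau^2}{\alpha^2}+Cm\Big)\Big((2+\varepsilon)\ln|S|+C\ln\frac2\delta\Big)\tag{15}$$
*evaluations.*

*(ii) Let $S$ be arbitrary, $\rho>0$, and $\|V\|\le G$ on $X$ with $G\ge\alpha$. There is a method that returns a point of $S$ within distance $\rho$ of $z$ with probability at least $1-\delta$. It satisfies (15) with $H(S,c\rho\alpha^2/G^2)$ in place of $\ln|S|$.*

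**Proof.** Put $\eta=\varepsilon/100$. For every $r$, (4) gives $\langle V,u_z\rangle\ge\alpha\|u_z\|\ge\alpha\|u_z\|^2$. We run the algorithm twice, each time with failure probability $\delta/2$. The first run has $\theta=\eta$ and returns at most $1/\eta$ points. The second takes these points as its input set and has $\theta=2/3$, so it returns at most one point. If a run returns nothing, we output an arbitrary point.

(i) In both runs let $2r$ be at most the least distance between two points of $S$. By Proposition 3.3, both outputs contain $z$ with probability at least $1-\delta$. Adding the two bounds (8) gives (15), because $2/(1-11\eta)\le2+\varepsilon$.

(ii) Put $\kappa=\eta\alpha/(3G)$, $r_2=\rho/3$ and $r_1=\kappa r_2/3$. The first run uses $r=r_1$ and a $\kappa r_1$-net of $S$. By (14), if it succeeds, it returns a point within $2r_1+\kappa r_1\le\kappa r_2$ of $z$. By (14) again, a successful second run with $r=r_2$ returns a point within $3r_2=\rho$ of $z$. Since $\kappa r_1=\kappa^2\rho/9$, the count follows as in (i). □

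We next show that the leading term cannot be lowered on any manifold or for any set $S$.

**Theorem 3.5.** *Let $S\subset X$, $\rho\ge0$ and $1<H:=H(S,2\rho)<\infty$. Let the errors be Gaussian with covariance $\tau^2I$, and consider a method that makes at most $n$ evaluations.*

*(i) Suppose that, for every monotone $V$ with $\|V\|\le\alpha$ that is $\alpha$-sharp at a point of $S$, the output is within $\rho$ of that point with probability at least $1/2$. Then*
$$n\ge\frac{2\tau^2}{\alpha^2}\big(\sqrt H-1\big)^2.\tag{16}$$

*(ii) Let $0\le\omega<\pi/2$. Suppose that each $z\in S$ has a unit vector $e_z\in T_zM$ with*
$$\langle e_z,\exp_z^{-1}x\rangle\ge d(z,x)\cos\omega\quad\text{for all }x\in X.\tag{17}$$
*Suppose that the guarantee in (i) holds just for smooth monotone fields with $\|V\|\le\alpha/\cos\omega$ whose solution set is a point of $S$, weakly sharp with modulus $\alpha$. Then (16) holds with its right side multiplied by $\cos^2\omega$.*

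**Proof.** Choose $A\subset S$ attaining $H$ in (5). We assign a field $V_z$ to each $z\in A$.

In case (i), let $V_z=\alpha\operatorname{grad}d(\cdot,z)$ away from $z$, and $V_z(z)=0$. This field is $\alpha$-sharp at $z$. It is monotone because $d(\cdot,z)$ is convex.

In case (ii), fix $\ell>0$, put $z'=\exp_z(-\ell e_z)$, and let
$$V_z=\frac{\alpha}{\cos\omega}\operatorname{grad}d(\cdot,z').$$
By (17), $z=P(z',X)$, so $V_z$ is smooth and monotone near $X$. Also $\langle V_z(z),\exp_z^{-1}x\rangle\ge\alpha d(z,x)$ on $X$. With monotonicity, this shows that $z$ is the only solution. It also says that $\alpha\mathbb B_z\subset V_z(z)+N_X(z)$, which is weak sharpness of $\{z\}$.

In both cases $\|V_z\|\le G$, where $G=\alpha$ or $G=\alpha/\cos\omega$ respectively. We may assume that exactly $n$ evaluations are made, at points $x_i$ and with answers $Y_i$. Let $\mathbb P_z$ and $\mathbb P_0$ be the laws of the run for the fields $V_z$ and $0$. The density of $\mathbb P_z$ with respect to $\mathbb P_0$ is
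$$Z=\prod_{i=1}^n\exp\Big(\frac{\langle Y_i,V_z(x_i)\rangle}{\tau^2}-\frac{\|V_z(x_i)\|^2}{2\tau^2}\Big).$$
Put $E=nG^2/(2\tau^2)$. Successive conditioning gives $\mathbb E_0Z^q\le e^{q(q-1)E}$ for $q>1$.

Let $\Omega_z$ be the event that the output is within $\rho$ of $z$. These events are disjoint for $z\in A$, so $\mathbb P_0(\Omega_z)\le e^{-H}$ for some $z$. By Hölder's inequality,
$$e^{-1}\le\mathbb P_z(\Omega_z)\le\exp\big((q-1)E-(1-1/q)H\big).$$
Thus $E\ge H/q-1/(q-1)$. The choice $q=\sqrt H/(\sqrt H-1)$ gives $E\ge(\sqrt H-1)^2$. □

Combining part (i) of the two theorems, with $\rho=0$, we obtain our main conclusion.

**Corollary 3.6.** *Fix $\delta\in(0,1/2]$, and let $S\subset X$ be finite. Let $Q$ be the least number of evaluations with which a method solves (2) exactly, with probability at least $1-\delta$, for all fields that are $\alpha$-sharp at a point of $S$ and all errors satisfying (6). Then*
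$$Q=(2+o(1))\,\frac{\tau^2}{\alpha^2}\ln|S|\qquad\text{as }|S|\to\infty\text{ and }\frac{\tau^2}{m\alpha^2}\to\infty,$$
*uniformly in $M$, $X$ and $S$.*

**Remark 2.** Dependence on $m$ appears already for deterministic methods without errors. Let $S$ be the vertex set of a simplex $X\subset\mathbb R^m$. At a point $x$, answer with a large multiple of the gradient of a barycentric coordinate that is positive at $x$. This answer is consistent with (4) for all vertices but one, so $m$ evaluations are necessary.

We now turn to exact solution when no finite list of candidates is known. For Lipschitz fields, one inexact proximal step converts an approximate solution into an exact one.

**Lemma 3.7.** *Let $V$ be monotone and $L$-Lipschitz, and let $X^*$ be weakly sharp with modulus $\alpha$. Given $x\in X$ with $d(x,X^*)\le\alpha/(64L)$, one can find a point of $X^*$ with probability at least $1-\delta$ from $C(1+m\tau^2/\alpha^2)\ln(2/\delta)$ evaluations. Here $C$ is an absolute constant.*

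**Proof.** We first estimate $V(x)$ by the usual majority rule. Form $\lceil8\ln(1/\delta)\rceil$ independent means, each of $\lceil4\cdot24^2m\tau^2/\alpha^2\rceil$ evaluations at $x$. Each is within $\alpha/24$ of $V(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them have this property with probability at least $1-\delta$. On that event, choose a mean $Y$ that is within $\alpha/12$ of more than half of the means. Then $\|Y-V(x)\|\le\alpha/8$.

Put $R=\alpha/(8L)$. By Proposition 2.2, the VIP for the field $y\mapsto\Gamma_x^yY-4L\exp_y^{-1}x$ on $X\cap\bar B(x,R)$ has a solution $y$. The error $e=\Gamma_x^yY-V(y)$ satisfies $\|e\|\le\alpha/4$.

Test this VIP with $p=P(x,X^*)$. Monotonicity gives $\langle V(y),\exp_y^{-1}p\rangle\le0$. Using (1) as well, we get
$$4L\,d(y,p)\big(d(y,p)-d(x,p)\big)\le4L\langle\exp_y^{-1}x,\exp_y^{-1}p\rangle\le\|e\|\,d(y,p).$$
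So $d(y,p)\le R/8+R/2$ and $d(y,x)\le3R/4$. The ball constraint is inactive, and hence $y$ solves the same VIP on all of $X$. Testing with $P(y,X^*)$ and using (3), we obtain
$$\alpha\,d(y,X^*)\le\big(\|e\|+4L\,d(y,x)\big)d(y,X^*)\le\tfrac58\alpha\,d(y,X^*).$$
Therefore $y\in X^*$. □

**Theorem 3.8.** *Let $V$ be monotone and $L$-Lipschitz, with $\|V\|\le G$ on $X$. Let $X^*$ be weakly sharp with modulus $\alpha\le G$. In each case below, there is a method that returns a point of $X^*$ with probability at least $1-\delta$ within the stated number of evaluations.*

*(i) If $X^*$ is a singleton and $\varepsilon\in(0,1)$, the number is*
$$\Big(\frac{\tau^2}{\alpha^2}+Cm\Big)\Big((2+\varepsilon)H\Big(X,\frac{c\alpha^3}{LG^2}\Big)+Cm\ln\frac2\delta\Big),$$
*where $C,c>0$ depend only on $\varepsilon$.*

*(ii) Let $X^*$ be arbitrary. Suppose that the Ricci curvature is at least $-(m-1)k^2$, where $k\ge0$, and that a point $x_0\in X$ with $d(x_0,X^*)\le D$ is given. With $J=\max\{1,\lceil\log_2(64LD/\alpha)\rceil\}$ and an absolute constant $C$, the number is*
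$$Cm\Big(\frac{\tau^2}{\alpha^2}+m\Big)\Big(kD+J\ln\frac{2GJ}{\alpha\delta}\Big).$$

**Proof.** Part (i) follows from Theorem 3.4(ii), with $S=X$ and $\rho=\alpha/(64L)$, and Lemma 3.7.

For (ii) we use an inexact proximal point algorithm whose steps are computed by Proposition 3.3. Suppose that $\bar x\in X$ satisfies $d(\bar x,X^*)\le R$. Let $z$ solve the VIP on $X$ for
$$W(x)=V(x)-\frac\alpha R\exp_x^{-1}\bar x.$$

We claim that $z\in X^*$. Put $p=P(\bar x,X^*)$. Testing with $p$ and using monotonicity gives $\langle\exp_z^{-1}\bar x,\exp_z^{-1}p\rangle\le0$. By (1),
$$d^2(z,\bar x)+d^2(z,p)\le R^2.$$
If $z\notin X^*$, then $d(z,\bar x)<R$. But testing with $P(z,X^*)$ and using (3) then gives $\alpha\le(\alpha/R)d(z,\bar x)$, a contradiction. Thus $z\in X^*\cap K$, where $K=X\cap\bar B(\bar x,R)$.

For $x\in X$, monotonicity, the VIP for $z$, and (1) at $z$ and at $x$ give
$$-\langle W(x),\exp_x^{-1}z\rangle\ge\frac\alpha R\Big(\langle\exp_z^{-1}\bar x,\exp_z^{-1}x\rangle+\langle\exp_x^{-1}\bar x,\exp_x^{-1}z\rangle\Big)\ge\frac\alpha Rd^2(x,z).$$
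With $r=R/8$, it follows that $\langle W,u_z\rangle\ge(\alpha/8)\|u_z\|^2$. Also $\|W\|\le2G$ on $K$.

Run the basic algorithm for $W$ on $K$, with $\alpha/8$ in place of $\alpha$, $\eta=1/100$, $\theta=2/3$ and failure probability $\delta/(2J)$. Its input set is an $s$-net of $K$, where $s=\alpha r/(4800G)$. By (14) and Proposition 3.3, a successful run returns a single point within $3r<R/2$ of $z$.

Balls of radius $s/2$ have at least their Euclidean volume, and the Bishop inequality bounds the volume of $\bar B(\bar x,R+s/2)$; see [20]. Hence
$$H(K,s)\le m\ln(3R/s)+2(m-1)kR.$$
By (8), the step uses at most $Cm(\tau^2/\alpha^2+m)\big(kR+\ln(2GJ/(\alpha\delta))\big)$ evaluations.

Start from $x_0$ and perform this step for $R=D,D/2,\dots,2^{1-J}D$. With probability at least $1-\delta/2$, the last point is within $\alpha/(64L)$ of $X^*$. Applying Lemma 3.7 with $\delta/2$ and summing the costs completes the proof. □

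**Remark 3.** Let $z_n$ be the output of the method of Theorem 3.4(i) or Theorem 3.8 with $\delta=2^{-n}$. By the Borel–Cantelli lemma, almost surely $z_n\in X^*$ for all sufficiently large $n$. Finite termination in the sense of [3] is therefore attainable with errors that are neither vanishing nor bounded. We do not know whether the bound in Theorem 3.8(i) remains true without uniqueness.

We close with an example in which the leading term is determined for smooth problems.

**Example 3.9.** Let $M$ be the hyperbolic space of dimension $m\ge2$ and curvature $-k^2<0$. Fix $o\in M$, $\alpha>0$, $L\ge2\alpha k$, $G\ge2\alpha$ and $\delta\in(0,1/2]$. Let $Q(D,\tau)$ be the least number of evaluations that suffices, for each compact convex $X\subset\bar B(o,D)$, to solve all problems of Theorem 3.8(i) exactly with probability at least $1-\delta$. We claim that
$$Q(D,\tau)=(2+o(1))\,(m-1)kD\,\frac{\tau^2}{\alpha^2}\qquad\text{as }D,\tau\to\infty.\tag{18}$$

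For fixed $s>0$, comparing volumes gives $H(X,s)\le(m-1)kD+O(1)$. The upper bound in (18) thus follows from Theorem 3.8(i).

For the lower bound, fix $\omega\in(0,\pi/4]$ and put $\beta=4e^{-kD}/\tan\omega$. A maximal $\beta$-separated subset of the unit ball of $\mathbb R^{m-1}$ has at least $\beta^{-(m-1)}$ points. Lifting it to a hemisphere gives as many unit vectors $v_i\in T_oM$ with mutual angles at least $\beta$. Put $z_i=\exp_o(Dv_i)$ and $S=\{z_i\}$, and let $X$ be the closed convex hull of $S\cup\{o\}$. Then
$$\ln|S|\ge(m-1)\big(kD-\ln(4/\tan\omega)\big).\tag{19}$$

Let $\beta'\ge\beta$ and $\omega'$ be the angles of the isosceles triangle $oz_iz_j$ at $o$ and at $z_i$. Hyperbolic trigonometry gives
$$\tan\omega'=\frac{\cot(\beta'/2)}{\cosh(kD)}\le\frac{4e^{-kD}}\beta=\tan\omega.$$
So $S\cup\{o\}$ lies in the cone with vertex $z_i$, axis through $o$ and half-angle $\omega$. This cone is convex, as the Klein model centred at $z_i$ shows. It therefore contains $X$, and (17) holds.

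Take $\ell=1/k$ in the proof of Theorem 3.5(ii). On $X$, the Hessian of $d(\cdot,z')$ has norm at most $k\coth1$. The fields used in that proof are thus $2\alpha k$-Lipschitz and bounded by $2\alpha$, so they belong to our class. Consequently,
$$Q(D,\tau)\ge\frac{2\tau^2\cos^2\omega}{\alpha^2}\big(\sqrt{\ln|S|}-1\big)_+^2.\tag{20}$$
Letting $D\to\infty$ and then $\omega\to0$ proves (18). Since $d(o,X^*)=D$, the example also shows that the term $mkD\tau^2/\alpha^2$ in Theorem 3.8(ii) is optimal up to an absolute constant.

**Remark 4.** In $\mathbb R^m$, Theorem 3.8(i) bounds the corresponding quantity by $(2+o(1))\,m(\tau^2/\alpha^2)\ln D$. Negative curvature thus changes the dependence on $D$ from logarithmic to linear.

There is also a consequence for monotone problems in general. Take $k=L/(2\alpha)$ and $\omega=\pi/4$, and write $\sigma^2=m\tau^2$ for the total variance. Once $LD/\alpha$ exceeds an absolute constant, (19) and (20) give a lower bound of order $\sigma^2LD/\alpha^3$. By (3), every point $x$ with residual $\operatorname{dist}(0,V(x)+N_X(x))<\alpha$ is a solution. Reaching residual below $\epsilon$ for Lipschitz monotone problems on Hadamard manifolds therefore takes at least of order $\sigma^2LD/\epsilon^3$ evaluations in the worst case. The Euclidean noise term $\sigma^2/\epsilon^2$ of [8] has no analogue that is independent of the curvature, even up to logarithmic factors.

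## References

[1] Burke JV, Ferris MC. Weak sharp minima in mathematical programming. SIAM J. Control Optim. 1993; 31: 1340–1359.

[2] Marcotte P, Zhu DL. Weak sharp solutions of variational inequalities. SIAM J. Optim. 1998; 9: 179–189.

[3] Nguyen LV. Weak sharpness and finite termination for variational inequalities on Hadamard manifolds. Manuscript dated August 25, 2019.

[4] Németh SZ. Variational inequalities on Hadamard manifolds. Nonlinear Anal. 2003; 52: 1491–1498.

[5] Shapiro A, Homem-de-Mello T. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. SIAM J. Optim. 2000; 11: 70–86.

[6] Iusem A, Jofré A, Thompson P. Incremental constraint projection methods for monotone stochastic variational inequalities. arXiv:1703.00272; 2017.

[7] Duchi JC, Ruan F. Asymptotic optimality in stochastic optimization. Ann. Statist. 2021; 49: 21–48.

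[8] Ji Y, Lan G, Zhu J. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188; 2026.

[9] Zhang H, Sra S. First-order methods for geodesically convex optimization. Conference on Learning Theory; 2016.

[10] Jordan MI, Lin T, Vlatakis-Gkaragkounis EV. First-order algorithms for min-max optimization in geodesic metric spaces. Advances in Neural Information Processing Systems; 2022.

[11] Roux C, Martínez-Rubio D, Pokutta S. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381; 2025.

[12] Hamilton L, Moitra A. A no-go theorem for robust acceleration in the hyperbolic plane. Advances in Neural Information Processing Systems; 2021.

[13] Criscitiello C, Boumal N. Curvature and complexity: better lower bounds for geodesically convex optimization. Conference on Learning Theory; 2023.

[14] Horstein M. Sequential transmission using noiseless feedback. IEEE Trans. Inform. Theory. 1963; 9: 136–143.

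[15] Emamjomeh-Zadeh E, Kempe D, Singhal V. Deterministic and probabilistic binary search in graphs. ACM Symposium on Theory of Computing; 2016.

[16] Paris Q. Online learning with exponential weights in metric spaces. arXiv preprint; 2021.

[17] Marsden A, O'Carroll L, Sidford A, Zhang C. Isotropic noise in stochastic and quantum convex optimization. arXiv preprint; 2025.

[18] Rusciano A. A Riemannian corollary of Helly's theorem. arXiv:1804.10738; 2018.

[19] Raginsky M, Rakhlin A. Information-based complexity, feedback and dynamics in convex programming. IEEE Trans. Inform. Theory. 2011; 57: 7036–7056.

[20] Sakai T. Riemannian Geometry. American Mathematical Society, Providence; 1996.

[21] Engelking R. Dimension Theory. North-Holland, Amsterdam; 1978.
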